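# A DIMENSION-FREE NULL APPROXIMATION FOR THE CHARACTERISTIC DISTANCE TWO-SAMPLE STATISTIC

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Shi and Zhang (2026) give a chi-square mixture as the null limit of the empirical characteristic distance when the dimension and the sample sizes diverge. For standard normal data this limit is a point mass, so it yields no critical value. We show that the null law is approximated by the mixture plus an independent normal variable, which comes from the third-order Hoeffding projection. Our Kolmogorov bound does not involve the dimension. It requires a non-lattice condition and a bounded standardized moment of order greater than 8/3 for inner products, and order 8/3 is not enough. Under these conditions we determine exactly when the mixture alone is valid. For independent component models with bounded eighth moments, a moderate mean and diverging effective dimension, we compute the law explicitly and, when it is asymptotically normal, the local power against location shifts. In these models the mixture alone is valid if and only if the effective dimension is negligible relative to the smaller sample size.

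*Key words and phrases:* Ball divergence, Characteristic distance, High dimensionality, Hoeffding decomposition, U-statistic.

## 1. Introduction

Many two-sample statistics compare the samples along directions, or on sets, that are built from the observations themselves. In fixed dimension, the randomness of this choice does not affect the null limit. In high dimension it can be the main source of variation, and it then governs both the critical values and the power.

The characteristic distance of Li, Shi and Zhang (2026) is of this type. It compares two characteristic functions at frequencies that are standardized differences of observations. Write $U_{n,m}$ for its empirical version and $\nu=nm/(n+m)$. Their main high-dimensional result, Theorem 7, states under fourth-moment conditions that $\nu U_{n,m}$ converges under the null hypothesis to a centered chi-square mixture, as in fixed dimension. The weights, however, depend on the dimension $p$. For $N(0,I_p)$ data we shall see that $\nu U_{n,m}\to0$ in probability. What is needed is an approximation on the scale of the actual fluctuations.

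Such approximations are known for statistics of order two. Gao and Shao (2023) and Yan and Zhang (2023) proved normal limits for the maximum mean discrepancy. Huang et al. (2023) approximated U-statistics of order two by Gaussian quadratic forms, with a dimension-free error $O(n^{-1/14})$ under bounded third-moment ratios. Huang and Orbanz (2024) gave lower bounds, and Cai and Hu (2026) treated maxima.

For kernels of higher order, Döbler, Kasprzak and Peccati (2022) gave criteria for Gaussian limits when the kernel varies with the sample size. Liu et al. (2026) found the sharp rate of the chi-square approximation when the kernel and the law are fixed, in which case the projections beyond the second are remainders. Choi and Kim (2024) studied tests with random frequencies drawn independently of the data. These results do not give the null law of $U_{n,m}$, whose third-order projection may dominate and whose kernel contains an estimated scale.

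Our contributions are as follows.

- **A null law for every dimension.** Under a moment condition and a non-lattice condition, $\nu U_{n,m}$ is close in Kolmogorov distance to a chi-square mixture plus an independent normal variable. No model for the coordinates and no relation among $n,m,p$ is assumed (Theorem 2).
- **Sharp conditions.** In this setting we give a necessary and sufficient condition for omitting the normal variable (Theorem 3). The fourth moment of Li, Shi and Zhang is replaced by any moment of order $q>8/3$, and the conclusion can fail at $q=8/3$ (Theorem 4).
- **An explicit phase transition.** In independent component models satisfying (B1) and (B2) below, we identify the law, and in the normal regime the local power (Theorems 5 and 6). For $N(0,I_p)$ data the mixture understates the asymptotic variance by a factor of about $1+0.288\,p/\nu$.
- **Other statistics.** The underlying result holds for arbitrary bounded features (Theorem 1). For the unbiased version of the ball divergence of Pan et al. (2018), it gives one bound for all separable metric spaces and all laws without tied distances.

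The proofs use Lindeberg replacement for multilinear forms, as in Mossel, O'Donnell and Oleszkiewicz (2010), and Gaussian integration by parts, as in Nourdin and Peccati (2012). That small contractions make multiple Wiener integrals asymptotically independent is due to Nourdin and Rosiński (2014). What is specific to our problem is that positivity of the kernel controls all the relevant contractions, so that they need not be assumed small.

Section 2 defines the statistic and the approximating law. Sections 3 and 4 state the general and the explicit results, and Section 5 discusses their scope. All proofs are in the Supplementary Materials that follow.

## 2. Characteristic distance and its approximating law

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent samples with $n,m\ge4$. Except in Theorem 6, both have law $P$, and $Z,Z',Z_1,Z_2,\dots$ are independent with this law. Note that $\min(n,m)/2\le\nu\le\min(n,m)$. We write $d_K$ for the Kolmogorov distance, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_r$ for the $L^r$ norm. A sum $\sum^*$ runs over distinct indices. Constants $c,C>0$ are absolute unless stated otherwise.

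For a kernel $k(x,x';z,z')$ put
$$
A^X(k)=\operatorname{av}k(X_j,X_{j'};X_a,X_b)+\operatorname{av}k(X_j,X_{j'};Y_a,Y_b)-2\operatorname{av}k(X_j,X_{j'};X_a,Y_b),
$$
where each average is over the tuples in which no observation is repeated. Define $A^Y(k)$ by exchanging the samples.

When $P$ is a law on $\mathbb R^p$ with mean $\mu$ and covariance matrix $\Sigma\ne0$, put
$$
s^2=\operatorname{Var}\langle Z_1,Z_2-Z_3\rangle=2\operatorname{tr}\Sigma^2+2\mu^\top\Sigma\mu .
$$
Let $\hat s_X^2=\operatorname{av}\langle X_a,X_b-X_j\rangle^2$, and define $\hat s_Y^2$ likewise.

**Definition 1** (Li, Shi and Zhang, 2026)**.** With $k_v(x,x';z,z')=\cos(\langle x-x',z-z'\rangle/v)$, the empirical characteristic distance is
$$
U_{n,m}=A^X(k_{\hat s_X})+A^Y(k_{\hat s_Y}).
$$
We set $U_{n,m}=0$ if $\hat s_X\hat s_Y=0$.

It is convenient to work more generally. A *feature map* on a measurable space is a measurable function $f(x,x';z)$ with values in the unit ball of a Euclidean space, such that
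$$k(x,x';z,z')=\langle f(x,x';z),f(x,x';z')\rangle$$
is symmetric in $(x,x')$. Its statistic is
$$
S=\nu\{A^X(k)+A^Y(k)\}.
$$
The kernel $k_s$ comes from the *characteristic feature map*
$$
f(x,x';z)=\exp(i\langle x-x',z-\mu\rangle/s)\in\mathbb C=\mathbb R^2. \tag{2.1}
$$

Put $e(x,x';z)=f(x,x';z)-Ef(x,x';Z)$ and
$$
\begin{gathered}
h(x,x';z,z')=\langle e(x,x';z),e(x,x';z')\rangle,\\
H(x;z,z')=Eh(x,Z;z,z'),\qquad h_0(z,z')=EH(Z;z,z').
\end{gathered}
$$
As integral operators on $L^2(P)$, both $H(x)$ and $h_0$ are positive semidefinite with trace at most one. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $h_0$, and set
$$
\kappa=\sum_k\lambda_k,\qquad \Lambda^2=\sum_k\lambda_k^2,\qquad \gamma^2=E\|H(Z)\|_{HS}^2,\qquad \tau=\Lambda+\nu^{-1/2}.
$$

**Definition 2.** With independent standard normal variables $\xi_0,\xi_1,\dots$, let
$$
W_0=2\sum_{k\ge1}\lambda_k(\xi_k^2-1),\qquad W=W_0+\sqrt{8/\nu}\,\gamma\,\xi_0,\qquad \sigma^2=\operatorname{Var}W=8\Lambda^2+8\gamma^2/\nu .
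$$

For fixed $P$, the variable $W_0$ is the classical limiting mixture, whose weights Li, Shi and Zhang parametrize differently. In every statement about $U_{n,m}$, the above quantities refer to (2.1). In that case
$$
\kappa=1-E\cos\{\langle Z_1-Z_2,Z_3-Z_4\rangle/s\}.
$$
Although $\Lambda$ can tend to zero merely because the dimension grows, $\gamma$ does so only if $\kappa$ does.

**Proposition 1.** *For the feature map (2.1), $\kappa/11\le\gamma\le\kappa^{1/2}$.*

## 3. Main theorems in arbitrary dimension

The first theorem places no condition on the law or on the sample space.

**Theorem 1.** *For every feature map, every $P$, and every function $\psi$ with three bounded continuous derivatives,*
$$
|E\psi(S/\tau)-E\psi(W/\tau)|\le C(\nu\tau)^{-1/2}\max_{1\le j\le3}\|\psi^{(j)}\|_\infty . \tag{3.1}
$$
*If $\gamma>0$, then*
$$
d_K(S,W)\le C\gamma^{-1/2}(\nu\tau)^{-1/14}\le C\gamma^{-1/2}\nu^{-1/28}. \tag{3.2}
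$$

On a separable metric space, consider
$$
f(x,x';z)=2^{-1/2}\big(1\{\operatorname{dist}(x,z)\le\operatorname{dist}(x,x')\},\ 1\{\operatorname{dist}(x',z)\le\operatorname{dist}(x,x')\}\big).
$$
Then $S/\nu$ is the empirical ball divergence with repeated indices deleted.

**Corollary 1.** *If $\operatorname{dist}(x,Z)$ has a continuous distribution for $P$-almost every $x$, this statistic satisfies $d_K(S,W)\le C\nu^{-1/28}$.*

We return to $U_{n,m}$. Put $K_q=E|\langle Z_1,Z_2-Z_3\rangle/s|^q$. In asymptotic statements $\nu\to\infty$, while $p$ and $P$ may vary arbitrarily. We use two conditions.

**(C1)** $K_q=O(1)$ for some fixed $q\in(8/3,4]$.

**(C2)** $\liminf\kappa>0$.

**Remark 1.** Assumption (A2) of Li, Shi and Zhang is $E\langle Z_1,Z_2-Z_3\rangle^4=O(p^2)$. Together with $s^2\ge cp$ it gives (C1) with $q=4$. Some lower bound on $s$ is implicit in their conditions, since shrinking the data leaves $U_{n,m}$ unchanged and makes their upper bounds hold.

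**Remark 2.** Condition (C2) only excludes that $\langle Z_1-Z_2,Z_3-Z_4\rangle/s$ concentrates on $2\pi\mathbb Z$ along a subsequence. This can happen. If $X$ is symmetric on $\{0,\pm1\}$ with $\Pr(X\ne0)=1/(2\sqrt2\pi)$, then $s=1/(2\pi)$, the features are constant and $W=0$. If $Y$ is defined with half that probability, the population characteristic distance between $X$ and $Y$ is zero. Thus the characterization in Proposition 1 of Li, Shi and Zhang also needs an additional hypothesis.

**Theorem 2.** *Let $q\in(8/3,4]$, $K_q<\infty$ and $\kappa>0$. Under the null hypothesis, for all $n,m\ge4$ and $p\ge1$,*
$$
d_K(\nu U_{n,m},W)\le C\kappa^{-1/2}\Big\{\nu^{-1/28}+\big(K_q\,\nu^{1-3q/8}\big)^{1/6}\Big\}. \tag{3.3}
$$
*In particular, the distance tends to zero under (C1) and (C2). Under (C1) alone, $\nu U_{n,m}-S=o_P(\tau)$, and whenever $W_0$ converges in distribution, $\nu U_{n,m}$ has the same limit.*

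The last assertion gives the chi-square limit of Li, Shi and Zhang under a weaker moment condition. The bound (3.3) is invariant under rescaling, so it remains informative when that limit is degenerate. It also decides when the mixture can be used for calibration.

**Theorem 3.** *Under the null hypothesis, (C1) and (C2),*
$$
d_K(\nu U_{n,m},W_0)\to0\quad\text{if and only if}\quad\nu\Lambda^2\to\infty .
$$
*If instead $\nu\Lambda^2\to0$, then $\nu^{3/2}U_{n,m}/(\sqrt8\gamma)\to N(0,1)$ in distribution. In that case, for every $\alpha\in(0,1)$, the test that compares $\nu U_{n,m}$ with the $(1-\alpha)$-quantile of $W_0$ has size tending to $1/2$.*

The exponent in (C1) cannot be lowered.

**Theorem 4.** *There is a sequence of laws with $m=n$, $p=n+2$, $K_{8/3}=O(1)$ and $\liminf\kappa>0$, for which $\liminf d_K(\nu U_{n,m},W)>0$ under the null hypothesis.*

## 4. Main theorems for independent component models

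Let $\theta_1\ge\theta_2\ge\cdots$ be the eigenvalues of $\Sigma$, padded with zeros, and put
$$
d=\frac{(\operatorname{tr}\Sigma^2)^2}{\operatorname{tr}\Sigma^4},\qquad 
\rho=\frac{2\operatorname{tr}\Sigma^2}{s^2},\qquad 
\omega=\frac{\cosh\rho-2\cosh(\rho/2)+1}{\rho^2}.
$$
We call $d$ the effective dimension. For a fixed constant $C_0$ we assume the following.

**(B1)** $Z=\mu+\Gamma V$, where $\Gamma$ is a matrix and $V$ has independent coordinates with mean zero, variance one and eighth moments at most $C_0$.

**(B2)** $\mu^\top\Sigma\mu\le C_0\operatorname{tr}\Sigma^2$ and $d\to\infty$.

**Theorem 5.** *Under (B1) and (B2), conditions (C1) and (C2) hold, and*
$$
\Lambda^2\sim\rho^2e^{-2\rho}/d,\qquad\gamma^2\sim\rho^2e^{-2\rho}\omega .
$$
*Under the null hypothesis, $d_K(\nu U_{n,m},W_*)\to0$, where*
$$
W_*=2\rho e^{-\rho}\Big\{\sum_{k\ge1}\frac{\theta_k^2}{\operatorname{tr}\Sigma^2}(\xi_k^2-1)+\sqrt{\frac{2\omega}{\nu}}\,\xi_0\Big\}.
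$$
*Moreover, $d_K(\nu U_{n,m},W_0)\to0$ if and only if $d=o(\nu)$.*

The normal term also reduces power. Put $\mathcal V^2=2\operatorname{tr}\Sigma^4+2\omega(\operatorname{tr}\Sigma^2)^2/\nu$ and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 6.** *Let the law $P$ of $X$ satisfy (B1) and (B2), and let $Y$ have the law of $X+\delta$. Suppose that $\theta_1^2=o(\mathcal V)$ and $\nu\delta^\top\Sigma\delta=O(\mathcal V)$. Fix $\alpha\in(0,1)$. The test that rejects when $U_{n,m}$ exceeds its $(1-\alpha)$-quantile under $\delta=0$ has power*
$$
\Phi\big(-z_\alpha+\nu\delta^\top\Sigma\delta/\mathcal V\big)+o(1).
$$

**Remark 3.** If $\mu=0$ and $\Sigma=I_p$, then $d=p$, $\rho=1$ and $\omega=0.2878\ldots$, and the condition on $\theta_1$ holds automatically. The power is
$$
\Phi\Big(-z_\alpha+\frac{\nu|\delta|^2}{\sqrt{2p(1+\omega p/\nu)}}\Big)+o(1).
$$
For comparable sample sizes, the local power of the test of Chen and Qin (2010) is the same expression without the factor $1+\omega p/\nu$. The two tests therefore agree when $p=o(\nu)$. When $p/\nu\to\infty$, the characteristic distance needs $|\delta|^2$ of order $p/\nu^{3/2}$ rather than $\sqrt p/\nu$.

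## 5. Discussion

Taking frequencies from the data adds fluctuations of order $\nu^{-1/2}$ to $\nu U_{n,m}$. Under (C1) and (C2), these are negligible exactly when $\nu\Lambda^2\to\infty$. They also keep the scale $\sigma$ from becoming too small, which is why no Lindeberg condition on $h_0$ is needed.

The permutation test of Li, Shi and Zhang keeps its level by exchangeability, and our results do not contradict this. Theorem 6 concerns the exact null critical value; we have not analyzed permutation quantiles under alternatives. We do not claim that the exponents in (3.2) and (3.3) are optimal. For a fixed kernel and law, Liu et al. (2026) obtain faster rates in the one-sample setting.

## Supplementary Materials

### S1. Preliminaries

Write $t=(x,x')$, and let $T$ have law $P\otimes P$. We have $|e|\le2$, $E|e(t;Z)|^2\le1$ and $|h|\le4$. Since $\Lambda,\gamma\le1$, we also have $\tau\le2$ and $2\gamma\tau\le\sigma\le3\tau$.

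Define the operator $\mathcal E$ by $(\mathcal E\alpha)(z)=E\langle e(T;z),\alpha(T)\rangle$. Then $h_0=\mathcal E\mathcal E^*$, so $\|\mathcal E\|_{op}^2=\lambda_1$. As $h_0(z,\cdot)=\mathcal Ee(\cdot\,;z)$,
$$
Eh_0(z,Z)^2\le4\lambda_1 . \tag{S.1}
$$
With $\Psi(t,t')=E\,e(t;Z)e(t';Z)^\top$, expanding the inner products gives
$$
\langle h(t),h(t')\rangle_{HS}=\|\Psi(t,t')\|_F^2 . \tag{S.2}
$$
The expectation of (S.2) is $\Lambda^2$ for two independent pairs, and $\gamma^2$ for two pairs sharing their first member.

For (2.1) we identify a pair with its frequency, so that $T=(Z_1-Z_2)/s$, which is symmetrically distributed. Let $\varphi$ be the characteristic function of $Z-\mu$. Then
$$
\|\Psi(t,t')\|_F^2=\tfrac12\{|R(t,t')|^2+|R(t,-t')|^2\},\qquad R(t,t')=\varphi(t-t')-\varphi(t)\varphi(-t'). \tag{S.3}
$$

A kernel is *canonical* in an argument if integrating that argument against $P$ gives zero.

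**Lemma 1.** *Let $g$ have $k\le4$ arguments and be canonical in each. For $r\in\{2,4\}$ and any finite real array $\beta$,*
$$
\Big\|\sum\nolimits^*\beta_{i_1\dots i_k}\,g(Z_{i_1},\dots,Z_{i_k})\Big\|_r\le C\|g\|_r\,|\beta| .
$$

*Proof.* Split the sum according to the $k!$ orderings of the indices. In each part, grouping terms by the largest index gives martingale differences $D_i$. The Burkholder and Minkowski inequalities give $\|\sum D_i\|_r^2\le C\sum\|D_i\|_r^2$. Bound $\|D_i\|_r$ by conditioning on $Z_i$ and using induction on $k$. ∎

In sums over the data, $Z_1,\dots,Z_N$ is the pooled sample, with $N=n+m$. Put $(c_a,w_a)=(\sqrt\nu/n,\,1/n)$ for $a\le n$, and $(c_a,w_a)=(-\sqrt\nu/m,\,1/m)$ otherwise. Then
$$
|c|=1,\qquad |w|=\nu^{-1/2},\qquad |c_a|\le\nu^{-1/2},\qquad w_a=\nu^{-1/2}|c_a| .
$$

**Lemma 2.** *Let $g(x,x';z,z')$ be square integrable, symmetric within each pair, and canonical in $z$ and $z'$. Let $g=g_0+g_1(x)+g_1(x')+g_2(x,x')$ be its Hoeffding decomposition in $(x,x')$. Then*
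$$
\Big\|\nu A^X(g)-\sum\nolimits^*c_ac_b\,g_0(Z_a,Z_b)-2\sum\nolimits^*_{j\le n}w_jc_ac_b\,g_1(Z_j;Z_a,Z_b)\Big\|_2\le\frac{C\|g\|_2}{\nu}.
$$
*In particular, $\|\nu A^X(g)\|_2\le C(\|g_0\|_2+\nu^{-1/2}\|g\|_2)$. The same holds for $A^Y$, with $j>n$.*

*Proof.* Let $n_{ab}\ge n-2$ count the indices at most $n$ that differ from $a$ and $b$. The coefficient of $g(Z_j,Z_{j'};Z_a,Z_b)$ in $\nu A^X(g)$ is $c_{ab}/\{n_{ab}(n_{ab}-1)\}$, where $c_{ab}=c_ac_b\{1+O(1/\nu)\}$. Hence $g_0$ has coefficients $c_{ab}$, and $g_1$ has coefficients $2c_{ab}/n_{ab}=2w_jc_ac_b\{1+O(1/\nu)\}$. The coefficients of $g_2$ have Euclidean norm $O(1/\nu)$. Apply Lemma 1. ∎

We need three facts about $W$ when $\sigma>0$. First, $EW^4\le15\sigma^4$. Second, $W/\sigma\to N(0,1)$ if $\lambda_1=o(\sigma)$, by Lyapunov's theorem. Third, Carbery and Wright (2001, Theorem 8) show that $\Pr(|Q|\le\varepsilon\|Q\|_2)\le C\sqrt\varepsilon$ for every nonzero polynomial $Q$ of degree at most two in Gaussian variables. Passing to the limit in the series gives
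$$
\sup_x\Pr(|W-x|\le\varepsilon\sigma)\le C\sqrt\varepsilon . \tag{S.4}
$$
Consequently, for random variables $F,F'$ on one probability space,
$$
d_K(F',W)\le d_K(F,W)+\Pr(|F'-F|>\varepsilon\sigma)+C\sqrt\varepsilon . \tag{S.5}
$$

### S2. Proof of Proposition 1

The upper bound follows from $\|H(x)\|_{HS}^2\le\{\operatorname{tr}H(x)\}^2\le\operatorname{tr}H(x)$.

For the lower bound, put $\chi(x,z)=\exp(i\langle x-\mu,z-\mu\rangle/s)$ and $g(z)=E\bar\chi(Z,z)$. Let
$$
e_x(z)=Ee(x,Z;z)=\chi(x,z)g(z)-E\chi(x,Z)g(Z).
$$
By Jensen's inequality, $H(x)$ dominates $\operatorname{Re}e_x\otimes\operatorname{Re}e_x+\operatorname{Im}e_x\otimes\operatorname{Im}e_x$. This positive operator has rank at most two and trace $\|e_x\|_2^2$. Hence $\gamma\ge2^{-1/2}E|e_{Z_1}(Z)|^2$. Next,
$$
2E|e_{Z_1}(Z)|^2=E\big|\chi(Z_1,Z)\bar\chi(Z_1,Z')g(Z)-g(Z')\big|^2\ge E\{|g(Z)|^2D(Z,Z')\},
$$
where
$$
D(z,z')=\operatorname{Var}\{\chi(Z_1,z)\bar\chi(Z_1,z')\}=1-|\varphi((z-z')/s)|^2=\tfrac12E|e(T;z)-e(T;z')|^2 .
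$$
The last expression shows that $ED(z,Z')\ge\kappa/2$ for every $z$. Also, $\operatorname{Re}Eg(Z)\ge1-\operatorname{tr}\Sigma^2/(2s^2)\ge3/4$, so $E|g(Z)|^2\ge9/16$. Therefore $\gamma\ge9\kappa/(64\sqrt2)\ge\kappa/11$. ∎

### S3. Proofs of Theorem 1 and Corollary 1

Put $\Delta=(\nu\tau)^{-1/2}$, so that $(2\nu)^{-1/2}\le\Delta\le\nu^{-1/4}$. Assume that the first three derivatives of $\psi$ are bounded by one. The *cost* of a step is the change it causes in $E\psi(\cdot/\tau)$.

*Step 1: reduction to two projections.* The statistics $A^X,A^Y$ vanish on kernels that are free of $z$ or of $z'$, so we may replace $k$ by $h$. Put $h_1=H-h_0$. By Lemma 2, replacing $S$ by
$$
F=2\sum\nolimits^*c_ac_b\,h_0(Z_a,Z_b)+2\sum\nolimits^*w_jc_ac_b\,h_1(Z_j;Z_a,Z_b)
$$
costs at most $C\Delta^2$.

*Step 2: Gaussian replacement.* Fix an integer $L$. For $a=1,\dots,N$ in turn, replace each evaluation at $Z_a$ by $L^{-1/2}$ times the sum of the evaluations at a block of $L$ independent copies $Z_{a,l}$. At stage $a$, this changes
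$$
F_{-a}+D_a(Z_a)\quad\text{into}\quad F_{-a}+L^{-1/2}\sum_lD_a(Z_{a,l}),
$$
where $F_{-a}$ and the function $D_a$ depend only on the other blocks. Explicitly,
$$
D_a(z)=4c_a\sum_b\tilde c_b\,h_0(z,\tilde Z_b)+4c_a\sum_{j,b}\tilde w_j\tilde c_b\,h_1(\tilde Z_j;z,\tilde Z_b)+2w_a\sum_{b,b'}\tilde c_b\tilde c_{b'}\,h_1(z;\tilde Z_b,\tilde Z_{b'}).
$$
Here the $\tilde Z_b$ are the variables of the other blocks, and double sums use two different blocks. The weights $\tilde c,\tilde w$ are the original weights divided by the square root of the current block size. Thus $|\tilde c|\le1$, $|\tilde w|\le\nu^{-1/2}$ and $\sum\tilde c_b^4\le1/\nu$.

By Lemma 1, the last two terms of $D_a(Z_a)$ have $L^4$ norm at most $C|c_a|\nu^{-1/2}$. For the first term, condition on $Z_a$ and use (S.1):
$$
E\Big\{\sum_b\tilde c_b\,h_0(Z_a,\tilde Z_b)\Big\}^4\le12\lambda_1\Lambda^2+16\Lambda^2/\nu\le C\tau^3 .
$$
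Hence $\|D_a(Z_a)\|_2\le C|c_a|\tau$ and $\|D_a(Z_a)\|_4^4\le Cc_a^4\tau^3$.

Given the other blocks, $D_a(Z_a)$ and its replacement both have mean zero and the same variance. The fourth moment of the replacement is at most three times that of $D_a(Z_a)$. By Taylor's formula and $E|D|^3\le\|D\|_2\|D\|_4^2$, the total cost is at most
$$
C\tau^{-3}\sum_a|c_a|^3\tau^{5/2}\le C\Delta,
$$
uniformly in $L$.

Let $I_k$ denote multiple Wiener integrals over $\mathbb R^N\otimes L^2(P)$, and define the tensors
$$
G_2=2(c\otimes c)\otimes h_0,\qquad G_3=2(w\otimes c\otimes c)\otimes h_1 .
$$
Let $G_k^\circ$ be $G_k$ with the entries having a repeated index in $\{1,\dots,N\}$ deleted. As $L\to\infty$, the fully replaced variable converges in law to $I_2(G_2^\circ)+I_3(G_3^\circ)$. For finite sums of products of centered functions, this is the multivariate central limit theorem. The general case follows by $L^2$ approximation, which is uniform in $L$ by Lemma 1.

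Finally, $\|G_2-G_2^\circ\|^2\le4\Lambda^2/\nu$ and $\|G_3-G_3^\circ\|^2\le C/\nu^2$. Restoring the deleted entries therefore costs at most $C\nu^{-1/2}$. We are left with $J_2+J_3$, where $J_k=I_k(G_k)$. Since $|c|=1$, the variable $J_2$ has the law of $W_0$.

*Step 3: operator norms.* A tensor of order three defines three operators, each from one argument to the other two. We claim that for $H$ each has norm at most $\sqrt{\lambda_1}$.

Let $\|\alpha\|_2=1$. Since $\operatorname{tr}\{H(x)H(x')\}\ge0$ and $2|\alpha(x)\alpha(x')|\le\alpha(x)^2+\alpha(x')^2$,
$$
\|E\alpha(Z)H(Z)\|_{HS}^2\le E\big[\alpha(Z)^2\operatorname{tr}\{H(Z)h_0\}\big]\le\lambda_1 .
$$
For the other two arguments, $0\preceq H(x)\preceq I$ gives
$$
E\|H(Z)\alpha\|_2^2\le\langle\alpha,h_0\alpha\rangle\le\lambda_1 .
$$
The same bounds hold for $h_1$, which is obtained from $H$ by an orthogonal projection in the first argument. Consequently the symmetrization $\bar G_3$ of $G_3$, viewed as an operator from one argument to two, has norm at most $2\sqrt{\lambda_1/\nu}\le2\tau\Delta$.

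For $r\in\{1,2\}$, a contraction $\bar G_3\otimes_rG$ is the composition of this operator, or its adjoint, with the Hilbert–Schmidt operator defined by $G$. Since $\|G_2\|,\|\bar G_3\|\le2\tau$,
$$
\|\bar G_3\otimes_rG_2\|+\|\bar G_3\otimes_r\bar G_3\|\le C\tau^2\Delta,\qquad r=1,2. \tag{S.6}
$$

*Step 4: normality and independence.* Put $v^2=EJ_3^2$, and let $\mathsf D$ be the Malliavin derivative. The product formula (Nourdin and Peccati, 2012, Chapter 2) gives
$$
\begin{aligned}
\langle\mathsf DJ_3,\mathsf DJ_2\rangle&=6I_3(\bar G_3\otimes_1G_2)+12I_1(\bar G_3\otimes_2G_2),\\
\|\mathsf DJ_3\|^2-3v^2&=9I_4(\bar G_3\otimes_1\bar G_3)+36I_2(\bar G_3\otimes_2\bar G_3).
\end{aligned}
$$
By (S.6), both have $L^2$ norm at most $C\tau^2\Delta$.

Take $\xi_0$ independent of $(J_2,J_3)$, and put $F_u=(J_2+\sqrt uJ_3+\sqrt{1-u}\,v\xi_0)/\tau$ for $0\le u\le1$. Use the identity $E(J_3G)=\frac13E\langle\mathsf DJ_3,\mathsf DG\rangle$ with $G=\psi'(F_u)$, and integrate by parts in $\xi_0$. This gives
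$$
\frac{d}{du}E\psi(F_u)=\frac1{6\tau^2}E\Big[\psi''(F_u)\big\{u^{-1/2}\langle\mathsf DJ_3,\mathsf DJ_2\rangle+\|\mathsf DJ_3\|^2-3v^2\big\}\Big].
$$
Integrating over $(0,1)$ shows that replacing $J_3$ by $v\xi_0$ costs at most $C\Delta$.

*Step 5: the variance.* We have $\|h_1\|_2^2=\gamma^2-\Lambda^2$. Summing over the six permutations of the arguments of $G_3$ gives
$$
v^2=8(\gamma^2-\Lambda^2)/\nu+16\langle w,c\rangle^2\vartheta,\qquad\vartheta=Eh_1(Z_1;Z_2,Z_3)h_1(Z_2;Z_1,Z_3).
$$
The terms of $\vartheta$ that contain $h_0$ vanish, because $H$ and $h_0$ are canonical in $z,z'$. Take the independent pairs $T=(Z_1,Z_4)$ and $T'=(Z_2,Z_5)$, and integrate out $Z_3$. By (S.2),
$$
|\vartheta|=|E\,e(T;Z_2)^\top\Psi(T,T')\,e(T';Z_1)|\le4E\|\Psi(T,T')\|_F\le4\Lambda .
$$
Thus $|v^2-8\gamma^2/\nu|\le C\Lambda/\nu\le C\tau^2\Delta^2$. Changing the variance of the independent normal term to $8\gamma^2/\nu$ costs at most $C\Delta^2$. This proves (3.1).

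For (3.2), apply (3.1) to smooth step functions of width $\varepsilon\le1$. By (S.4) and $\sigma\ge2\gamma\tau$,
$$
d_K(S,W)\le C\Delta\varepsilon^{-3}+C(\varepsilon/\gamma)^{1/2}.
$$
Take $\varepsilon=\Delta^{2/7}$. ∎

For Corollary 1, write $H(x)=\{H'(x)+H''(x)\}/2$, where the two positive operators come from the two indicators. By (S.2) and the probability integral transform, for almost every $x$,
$$
\|H'(x)\|_{HS}^2=\int_0^1\!\!\int_0^1\{\min(u,v)-uv\}^2\,du\,dv=\frac1{90}.
$$
Hence $\gamma^2\ge1/360$, and (3.2) applies. ∎

### S4. Proofs of Theorems 2 and 3

Let $e^u,h^u,\mathcal E_u$ correspond to the features $\exp(iu\langle T,z-\mu\rangle)$. When $\hat s_X\hat s_Y>0$,
$$
U_{n,m}=A^X(h^{s/\hat s_X})+A^Y(h^{s/\hat s_Y}),
$$
while $S/\nu$ is obtained by taking $u=1$ in both terms.

We have $E|\partial_ue^u(T;Z)|^2\le E\langle T,Z-\mu\rangle^2\le1$. Hence $\|\partial_u\mathcal E_u\|_{HS}\le1$ and $\|\mathcal E_u\|_{op}\le\sqrt{\lambda_1}+|u-1|$. The kernel $g=\partial_uh^u$ satisfies the hypotheses of Lemma 2, with $\|g\|_2\le2$ and
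$$
\|g_0\|_2=\|(\partial_u\mathcal E_u)\mathcal E_u^*+\mathcal E_u(\partial_u\mathcal E_u)^*\|_{HS}\le2\big(\sqrt{\lambda_1}+|u-1|\big).
$$
Since $\nu^{-1/4}\le\sqrt\tau$, it follows that $\|\nu\,\partial_uA^X(h^u)\|_2\le C\sqrt\tau$ for $|u-1|\le\nu^{-1/4}$. Integrating this derivative gives, for $0<y\le1$,
$$
\Big\|\sup_{|u-1|\le y\nu^{-1/4}}\nu|A^X(h^u)-A^X(h^1)|\Big\|_2\le Cy\nu^{-1/4}\sqrt\tau\le Cy\tau . \tag{S.7}
$$

The U-statistic $\hat s_X^2$ is an average, over permutations of the sample, of means of $\lfloor n/3\rfloor$ independent terms with expectation $s^2$. The inequality of von Bahr and Esseen (1965) states that $E|\sum\eta_i|^r\le2\sum E|\eta_i|^r$ for independent centered $\eta_i$ and $1\le r\le2$. With Jensen's inequality, it yields
$$
E|\hat s_X^2/s^2-1|^{q/2}\le CK_q\nu^{1-q/2}. \tag{S.8}
$$
Put $\zeta=K_q\nu^{1-3q/8}$. We may assume $\zeta\le1$, since otherwise (3.3) is trivial. By Markov's inequality,
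$$
\Pr(|s/\hat s_X-1|>y\nu^{-1/4})\le\Pr(|\hat s_X^2/s^2-1|>y\nu^{-1/4}/2)\le C\zeta/y^2,
$$
where the first event includes $\hat s_X=0$. The same bounds hold for the second sample. For $0<\varepsilon\le1$, choose $y^2=\varepsilon\sqrt\zeta$. Then
$$
\Pr(|\nu U_{n,m}-S|>\varepsilon\tau)\le C\zeta/y^2+Cy^2/\varepsilon^2\le C\sqrt\zeta/\varepsilon . \tag{S.9}
$$
Take $\varepsilon=\zeta^{1/3}$. Then (S.5), $\sigma\ge2\gamma\tau$, (3.2) and Proposition 1 give (3.3).

Under (C1) we have $\zeta\to0$, so (S.9) gives $\nu U_{n,m}-S=o_P(\tau)$. The last assertion of Theorem 2 follows from (3.1) applied to $\psi(\tau\,\cdot)$, because $\tau\le2$ and $W-W_0\to0$ in $L^2$. ∎

For Theorem 3, Theorem 2 allows us to replace $\nu U_{n,m}$ by $W$, and Proposition 1 gives $\liminf\gamma>0$. If $\nu\Lambda^2\to\infty$, then $\|W-W_0\|_2=o(\sigma)$, so $d_K(W_0,W)\to0$ by (S.5).

Conversely, suppose that $d_K(W_0,W)\to0$. The fourth moments of $W/\sigma$ and $W_0/\sigma$ are bounded, so the difference of their second moments tends to zero. This difference is $\gamma^2/(\nu\Lambda^2+\gamma^2)$. Hence $\nu\Lambda^2\to\infty$.

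If $\nu\Lambda^2\to0$, then $\Lambda=o(\sigma)$ and $\sigma^2\sim8\gamma^2/\nu$, so $W/\sigma\to N(0,1)$. By Chebyshev's inequality, each fixed quantile of $W_0$ is $O(\Lambda)=o(\sigma)$. The size therefore tends to $1/2$. ∎

### S5. Proof of Theorem 4

Let $b=1/(4\pi)$, and let $a\ge1$ be a constant chosen below. Take $Z=(B,\,G,\,n+J/n)\in\mathbb R^{n+2}$ with the following independent components:

- $B$ is symmetric on $\{0,\pm1\}$, with $\Pr(B\ne0)=b$;
- $G\sim N(0,\,bn^{-1/2}I_n)$;
- $J$ is symmetric on $\{0,\pm an^{3/8}\}$, with $\Pr(J\ne0)=1/n$.

Then
$$
\langle Z_1,Z_2-Z_3\rangle=B_1(B_2-B_3)+\langle G_1,G_2-G_3\rangle+(1+J_1/n^2)(J_2-J_3),
$$
and $s^2=(2\pi)^{-2}+2a^2n^{-1/4}\{1+o(1)\}$. Since $E|J|^{8/3}=a^{8/3}$, we have $K_{8/3}=O(1)$.

The quantity $|\varphi(T)|^2$ factors over the three components. Its Gaussian factor tends to $e^{-1/2}$ in probability, and its last factor tends to one. Hence $\kappa=1-E|\varphi(T)|^2$ is bounded away from zero. Testing $h_0$ against the unit vector $B/\sqrt b$ gives, for large $n$,
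$$
\sigma\ge\lambda_1\ge b\,\{e^{-1/2}+o(1)\}\,E\sin^2\{(B_1-B_2)/s\}\ge ca^4n^{-1/2}. \tag{S.10}
$$
The last step uses that $2\pi-1/s$ is of order $a^2n^{-1/4}$.

With probability tending to $e^{-2}$, all $2n$ observations have $J=0$. Given this event, they are independent with the law $P^\circ$ of $(B,G,n)$, which does not depend on $a$. Under $P^\circ$, the moment $K_4$ is bounded and $s=1/(2\pi)$, so $B$ drops out of the features. The covariance in (S.3) then satisfies
$$
|R(T,T')|=e^{-(|v|^2+|v'|^2)/2}\,|e^{\langle v,v'\rangle}-1|\le|\langle v,v'\rangle|,
$$
where $v,v'$ are independent $N(0,I_n/(2n))$ vectors. Thus $\Lambda^2\le1/(4n)$ and $\tau\le Cn^{-1/2}$ under $P^\circ$.

By Lemma 2 and (S.9) with $q=4$, there is an absolute $C_1$ such that, for large $n$, the event $|\nu U_{n,m}|\le C_1n^{-1/2}$ has probability at least $1/2$ under $P^\circ$. Under the original law, therefore,
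$$
\liminf\Pr(|\nu U_{n,m}|\le C_1n^{-1/2})\ge e^{-2}/2 .
$$
On the other hand, (S.4) and (S.10) give $\limsup\Pr(|W|\le C_1n^{-1/2})\le Ca^{-2}$. Choose $a$ so large that $Ca^{-2}<e^{-2}/2$. ∎

### S6. Proof of Theorem 5

Constants may now depend on $C_0$, and $1/(1+C_0)\le\rho\le1$. By the Marcinkiewicz–Zygmund and Minkowski inequalities, linear forms in $V$ and bilinear forms in independent copies of $V$ have $L^8$ norms at most $C$ times their $L^2$ norms. In particular, $K_4=O(1)$.

Put $M=\Gamma^\top\Gamma$ and $v=\Gamma^\top T$. The matrix $\Omega=\operatorname{Cov}v=\rho M^2/\operatorname{tr}M^2$ has eigenvalues $\rho\theta_k^2/\operatorname{tr}\Sigma^2$, apart from zeros. Its trace is $\rho$, and $\|\Omega\|_F^2=\rho^2/d$. The variance formula for quadratic forms and the moment comparison above give
$$
\operatorname{Var}|v|^2\le C/d,\qquad\Big\|\sum_iv_i^4\Big\|_2\le C\sum_i\Omega_{ii}^2\le C/d . \tag{S.11}
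$$
Let $\varphi_j$ and $k_j$ be the characteristic function and third moment of the $j$th coordinate of $V$. For $|t|\le c$,
$$
\log\varphi_j(t)=-t^2/2-ik_jt^3/6+O(t^4). \tag{S.12}
$$
Since $\varphi(T)=\prod_j\varphi_j(v_j)$ and $\sum|v_j|^3\le|v|(\sum v_j^4)^{1/2}$, we obtain $\varphi(T)=e^{-\rho/2}+o_P(1)$. Thus $\kappa=1-e^{-\rho}+o(1)$, and (C2) holds.

*The value of $\gamma$.* Let $T=(Z_1-Z_2)/s$ and $T'=(Z_1-Z_3)/s$. The same argument gives
$$\varphi(T-T')=e^{-\rho/2}+o_P(1),\qquad\varphi(T+T')=e^{-3\rho/2}+o_P(1).$$
By (S.3) and bounded convergence,
$$
\gamma^2=\tfrac12\{(e^{-\rho/2}-e^{-\rho})^2+(e^{-3\rho/2}-e^{-\rho})^2\}+o(1)=\rho^2e^{-2\rho}\omega+o(1).
$$

*The eigenvalues.* Now let $T'$ be independent of $T$, put $v'=\Gamma^\top T'$, and define
$$
\ell_2=\langle v,v'\rangle,\qquad\ell_3=\sum_jk_j(v_j^2v_j'-v_jv_j'^2),\qquad\ell_4=\sum_j(v_j^4+v_j'^4).
$$
We have $\|\ell_2\|_4\le Cd^{-1/2}$ and $\|\ell_4\|_2\le C/d$. Conditioning on $v$ in the first part of $\ell_3$, and on $v'$ in the second, gives
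$$E\ell_3^2\le C\|\Omega\|_{op}\,E\sum_jv_j^4\le Cd^{-3/2}.$$

Put $\Xi=\ell_2^2+|\ell_3|+\ell_4$. If $\Xi$ is below a small constant, (S.12) gives
$$
\varphi(T-T')=\varphi(T)\varphi(-T')\exp\{\ell_2+i\ell_3/2+O(\ell_4)\},
$$
and hence $|R(T,T')-\varphi(T)\varphi(-T')\ell_2|\le C\Xi$. For larger $\Xi$, the same inequality follows from $|R|\le1$ and $|\ell_2|\le1+\Xi$. Now $\|\Xi\|_2\le Cd^{-3/4}$, and $\varphi(T)\varphi(-T')-e^{-\rho}\to0$ in $L^4$. Therefore
$$
\|R(T,T')-e^{-\rho}\ell_2\|_2=o(d^{-1/2}).
$$

Regard $e$ as complex valued. Since $T$ is symmetric, $h_0(z,z')=E\,e(T;z)\bar e(T;z')$, while $R(t,t')=E\,e(t;Z)\bar e(t';Z)$. The integral operator with kernel $R$, taken with respect to the law of $T$, therefore has the same nonzero eigenvalues as $h_0$. The operator with kernel $\ell_2$ has the same nonzero eigenvalues as $\Omega$. By the Hoffman–Wielandt inequality,
$$
\sum_k\big(\lambda_k-\rho e^{-\rho}\theta_k^2/\operatorname{tr}\Sigma^2\big)^2=o(1/d). \tag{S.13}
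$$
This gives the formula for $\Lambda^2$. Together with the formula for $\gamma^2$, it also gives $\|W-W_*\|_2=o(\sigma)$. The remaining assertions follow from (S.5) and Theorems 2 and 3. ∎

### S7. Proof of Theorem 6

Write $Y_b=Y_b^0+\delta$, and let $S$ be computed from the null samples $X$ and $Y^0$. Put
$$\beta=\langle T,\delta\rangle,\qquad\eta=\langle T,Z_3-Z_4\rangle,\qquad\varepsilon^2=E\beta^2=\rho\,\delta^\top\Sigma\delta/\operatorname{tr}\Sigma^2.$$
Then $\|\beta\|_4\le C\varepsilon$ and $\|\eta\|_4\le C$. By Theorem 5, (S.13) and the hypotheses,
$$
\sigma\sim2\rho e^{-\rho}\mathcal V/\operatorname{tr}\Sigma^2\asymp\tau,\qquad\lambda_1=o(\tau),\qquad\nu\varepsilon^2=O(\tau).
$$
In particular, $\varepsilon=O(\sqrt{\tau/\nu})=o(\tau)$. The population value of $\hat s_Y^2$ is $s^2\{1+O(\varepsilon)\}$, and the shifted law also satisfies (B1). By (S.8), both $s/\hat s_X$ and $s/\hat s_Y$ are $1+O_P(\nu^{-1/2})$.

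The shift changes neither the differences that define the frequencies nor the within-sample averages. At frequency $uT$, it therefore adds $Q_1(u)-Q_2(u)$ to $A^X$, where $Q_1$ and $Q_2$ are U-statistics of the null samples with kernels
$$
2\cos(u\eta)\{1-\cos(u\beta)\}\qquad\text{and}\qquad2\sin(u\eta)\sin(u\beta).
$$

The kernel of $Q_1(1)$ is bounded by $\beta^2$, so $\operatorname{Var}Q_1(1)\le C\varepsilon^4/\nu$. Its mean is
$$
2E\big[|\varphi(T)|^2(1-\cos\beta)\big]=e^{-\rho}\varepsilon^2\{1+o(1)\}.
$$
For $|u|\le2$, the derivative of the kernel is bounded by $C(1+|\eta|)\beta^2$, which has expectation $O(\varepsilon^2)$. Hence
$$\nu Q_1(s/\hat s_X)=\nu e^{-\rho}\varepsilon^2+o_P(\tau).$$

For every $u$, the kernel of $Q_2(u)$ has conditional mean zero given $T$. Its mean and its first-order projections on $Z_1$ and $Z_2$ thus vanish. At $u=1$, its projection on $Z_3=z$ is $2\operatorname{Im}E\{e(T;z)\varphi(-T)\sin\beta\}$. This has norm at most $2\|\mathcal E\|_{op}\varepsilon=2\sqrt{\lambda_1}\,\varepsilon$, and the same holds for $Z_4$. The whole kernel has norm at most $2\varepsilon$. By the Hoeffding decomposition,
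$$
\|\nu Q_2(1)\|_2\le C\big(\varepsilon\sqrt{\nu\lambda_1}+\varepsilon\big)=o(\tau).
$$
For $|u|\le2$, the derivative $Q_2'(u)$ is a centered U-statistic whose kernel has $L^2$ norm $O(\varepsilon)$. Hence $\|Q_2'(u)\|_2\le C\varepsilon\nu^{-1/2}$. Integrating over $|u-1|\le y\nu^{-1/2}$ for arbitrary fixed $y$, as in (S.7), gives
$$\nu\{Q_2(s/\hat s_X)-Q_2(1)\}=O_P(\varepsilon)=o_P(\tau).$$

The same argument applies to $A^Y$, with $-\delta$ in place of $\delta$. By (S.7), the unshifted parts evaluated at the estimated scales contribute $S+o_P(\tau)$. Altogether,
$$
\nu U_{n,m}=S+2\nu e^{-\rho}\varepsilon^2+o_P(\sigma),\qquad 2\nu e^{-\rho}\varepsilon^2/\sigma=\nu\delta^\top\Sigma\delta/\mathcal V+o(1).
$$
Since $\lambda_1=o(\sigma)$, Theorem 1 gives $S/\sigma\to N(0,1)$. The case $\delta=0$ shows that the critical value of $\nu U_{n,m}$ is $\sigma\{z_\alpha+o(1)\}$. The power formula follows. ∎
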